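\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\setint}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Classification of spectrahedral completely positive cones over proper cones of dimension at least five}
\author{Claude}
\date{Autonomous unpublished manuscript}

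\begin{document}
\maketitle

\begin{abstract}\noindent
We determine all proper cones of dimension at least five whose completely positive cone is described by a linear matrix inequality without auxiliary variables. They are the proper cones obtained from a second-order cone, or from the product of a second-order cone and a line, by finitely many non-crossing linear cuts. The answer is the same if we only ask the completely positive cone to be a hyperbolicity cone. No symmetry or regularity of the underlying cone is assumed, and the bound on the dimension cannot be lowered.
\end{abstract}

\section{Introduction}
The \emph{completely positive cone} over a closed cone $\K\subseteq\R^n$ is
\[
\CP(\K):=\Big\{\sum_{i=1}^k x_ix_i^\top \ \Big|\ k\ge1,\ x_1,\dots,x_k\in\K\Big\},
\]
and its dual in the space $\bbS^n$ of symmetric matrices is the \emph{copositive cone}
\[
\COP(\K):=\{A\in\bbS^n\mid x^\top Ax\ge0\text{ for all }x\in\K\}.
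\]
Many nonconvex quadratic problems are equivalent to linear problems over $\CP(\K)$~\cite{BD}. It therefore matters for which $\K$ this cone is \emph{spectrahedral}, that is, the solution set of a linear matrix inequality.

The basic example is the second-order cone $\bbL^n:=\{x\in\R^n\mid x_1\ge\|(x_2,\dots,x_n)\|\}$. By the S-lemma, $\CP(\bbL^n)$ is the intersection of the positive semidefinite cone with one half-space. Sturm and Zhang~\cite{SZ} obtained a description that allows one linear cut. Two parallel cuts were treated in \cite{YZ,BA}, and Burer and Yang~\cite{BY} treated any number of non-intersecting cuts. Nishijima and Louren\c{c}o~\cite{NL} used the S-lemma to find all faces of $\CP(\bbL^n)$ and $\COP(\bbL^n)$, and asked which of their results persist for other cones.

Negative results have centered on symmetric cones. The cone $\CP(\R^n_+)$ is spectrahedral for $n\le4$~\cite{MM}. For $n\ge5$ it has non-exposed faces~\cite{Zhang} and is not even a projection of a spectrahedron~\cite{BKT}. Nishijima extended the last result to symmetric cones of rank at least five~\cite{N1}. He then determined the symmetric cones whose completely positive cone is facially exposed or spectrahedral~\cite{N2}, which is the closest result to ours. In a related direction, spectrahedral cones generated by rank-one matrices have been studied when they are cut out of the positive semidefinite cone by linear equations~\cite{Hil,BSV} or linear inequalities~\cite{AKW}.

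In this paper, we settle the question for all proper cones of dimension at least five. We call a proper cone $\K\subseteq\R^n$ a \emph{truncated second-order cone} if
\begin{equation}\label{eq:trunc}
\K=\{x\in\Q\mid a_i^\top x\ge0\ (i=1,\dots,k)\}
\quad\text{and}\quad
\Q\cap\{a_i\}^\perp\subseteq\K\ \ (i=1,\dots,k),
\end{equation}
where $k\ge0$, the vectors $a_i$ are nonzero, and $\Q$ is linearly isomorphic to $\bbL^n$ or to $\bbL^{n-1}\times\R$. The second condition says that the cuts do not cross inside $\Q$. We prove in Theorem~\ref{thm:main} that, for a proper cone $\K\subseteq\R^n$ with $n\ge5$,
\begin{align*}
\CP(\K)\text{ is spectrahedral}
&\iff \CP(\K)\text{ is a hyperbolicity cone}\\
&\iff \K\text{ is a truncated second-order cone}.
\end{align*}
Sufficiency is essentially the result of \cite{SZ,BY}; our contribution is necessity. It implies that, on a convex body of dimension at least four outside this family, no finite system of linear matrix inequalities in the variables $(x,X)$ makes the standard semidefinite relaxation exact for every quadratic objective (Corollary~\ref{cor:qp}).

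The proof uses two operations that preserve hyperbolicity of $\CP(\K)$. One is taking linear sections of $\K$, which yields faces of $\CP(\K)$ by \cite[Proposition~5.4]{NL}. The other is taking limits of linear images, an idea that goes back to Benz\'ecri~\cite{Ben} for convex cones; rescaling near a generic point also underlies Scheiderer's obstruction to semidefinite lifts~\cite{Sch}. The main difficulty lies at smooth, positively curved boundary points, where rescaling $\K$ produces only a second-order cone. There we rescale $\CP(\K)$ itself, in a way that retains the cubic term of the boundary. In dimension five, we show that the limit can be hyperbolic only if this term is that of a quadric.

Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:suff} proves sufficiency. Section~\ref{sec:obs} exhibits several cones that are not hyperbolic. Section~\ref{sec:bdry} uses them to prove the classification. Section~\ref{sec:cons} discusses its consequences and its scope.

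\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
A cone is \emph{proper} if it is closed, convex, pointed and has nonempty interior. A \emph{facet} is a face of codimension one. The cone \emph{generated} by a set is its convex conic hull. We write $x^{\otimes2}:=xx^\top$, and identify $A\in\bbS^n$ with the quadratic form $A(x):=x^\top Ax$. Standard facts on semialgebraic sets can be found in \cite{BCR}.

Limits of sets are taken in the sense of Painlev\'e and Kuratowski~\cite[Chapter~4]{RW}. We use three elementary facts.
\begin{itemize}
\item If convex sets converge, then a compact subset of the interior of the limit is eventually contained in them.
\item If convex subsets of an affine hyperplane missing the origin converge to a nonempty set, then the closed cones that they generate converge accordingly.
\item If compact sets $G_j$ converge to $G$ in the Hausdorff metric and some linear functional is positive on $G$, then the cones generated by the $G_j$ converge to the cone generated by $G$. This follows from Carath\'eodory's theorem.
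\end{itemize}

\subsection{Hyperbolicity cones and their faces}
A real homogeneous polynomial $P$ is \emph{hyperbolic} with respect to $e$ if $P(e)\ne0$ and, for every real $x$, all roots of $\lambda\mapsto P(x-\lambda e)$ are real. These roots are the \emph{eigenvalues} of $x$. The points whose eigenvalues are all nonnegative form the \emph{hyperbolicity cone} of $P$. We call a cone \emph{hyperbolic} if it is a hyperbolicity cone in its span. Spectrahedral cones are hyperbolic.

\begin{lemma}[\cite{Gar,Ren,LRS}]\label{lem:hyp}
Let $\Lambda$ be the hyperbolicity cone of $P$.
\begin{enumerate}[(i)]
\item $\Lambda$ is closed, convex and semialgebraic, and all its faces are exposed.
\item The faces of $\Lambda$ and its intersections with subspaces are hyperbolic.
\item $P$ vanishes on $\partial\Lambda$ and is hyperbolic with respect to every point of $\setint\Lambda$, with the same hyperbolicity cone. In particular, the restriction of $P$ to a real line meeting $\setint\Lambda$ has only real roots.
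\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:limit}
Let $\Lambda$ be a hyperbolicity cone and let $T_j$ be linear isomorphisms. If $T_j\Lambda$ converges to a cone $\Lambda'$ with nonempty interior, then $\Lambda'$ is hyperbolic.
\end{lemma}
\begin{proof}
Let $e\in\setint\Lambda'$. For large $j$, the cone $T_j\Lambda$ contains a ball of fixed radius $\rho$ about $e$. It is the hyperbolicity cone of a polynomial $P_j$ of fixed degree with $P_j(e)=1$. The eigenvalues of $x$ are bounded by $\|x\|/\rho$ in absolute value, and their product is $P_j(x)$. Hence a subsequence of $P_j$ converges to a polynomial $P$ with $P(e)=1$. By continuity of roots, $P$ is hyperbolic with respect to $e$, and every point of $\Lambda'$ has nonnegative eigenvalues. A point with positive eigenvalues lies in $T_j\Lambda$ for all large $j$ in the subsequence, so it lies in $\Lambda'$. Since $\Lambda'$ is closed, it is the hyperbolicity cone of $P$.
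\end{proof}

\subsection{Copositive and completely positive cones}
We call a proper cone $\K$ \emph{admissible} if $\CP(\K)$ is hyperbolic. A \emph{section} of $\K$ is its intersection with a subspace, regarded as a cone in its own span. We say that $\K$ \emph{degenerates} to a proper cone $\K'$ if $T_j\K\to\K'$ for some linear isomorphisms $T_j$.

\begin{lemma}\label{lem:adm}
An admissible cone is semialgebraic, and its sections and degenerations are admissible.
\end{lemma}
\begin{proof}
For $a\in\setint\K^*$ we have $\K=\{x\mid x^{\otimes2}\in\CP(\K),\ a^\top x\ge0\}$. The completely positive cone over a section is a face of $\CP(\K)$~\cite[Proposition~5.4]{NL}. Finally, $T_j\K\to\K'$ implies $T_j\CP(\K)T_j^\top\to\CP(\K')$. The claims follow from Lemmas~\ref{lem:hyp} and~\ref{lem:limit}.
\end{proof}

\begin{lemma}\label{lem:facet}
If $\F$ is a facet of a proper cone $\K$, then $\K$ degenerates to $\R_+\times\F$.
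\end{lemma}
\begin{proof}
Choose coordinates $(x,y)$ such that $x\ge0$ on $\K$, the facet is given by $x=0$, and $(1,0)\in\K$. The cones $\{(x,y)\mid(\eps x,y)\in\K\}$ contain $\R_+\times\F$ and converge to it as $\eps\downarrow0$.
\end{proof}

A form $A\in\COP(\K)$ exposes the face of $\CP(\K)$ generated by the matrices $p^{\otimes2}$, where $p$ runs over the zeros of $A$ in $\K$. At each such zero, $Ap$ is a supporting functional of $\K$. We will show that a proper subface of such a face is not exposed by checking that every copositive form vanishing on it has a further zero. In doing so, we note that if $p_1,\dots,p_m$ is a basis and $p_{m+1}$ is parallel to none of its members, then $p_1^{\otimes2},\dots,p_{m+1}^{\otimes2}$ are linearly independent. They then generate a simplicial cone.

\begin{lemma}\label{lem:crit}
Let $J$ be a nonsingular form with exactly one positive eigenvalue, and let $p_1,\dots,p_m$ be pairwise nonparallel zeros of $J$. Suppose that the restriction of a form $B$ to $\{J=0\}$ has a critical point at each $p_i$. Then there is $\lambda$ with $(B-\lambda J)p_i=0$ for all $i$.
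\end{lemma}
\begin{proof}
We have $Bp_i=\lambda_iJp_i$, so $(\lambda_i-\lambda_j)p_i^\top Jp_j=0$. Since $J$ does not vanish on any plane, $p_i^\top Jp_j\ne0$ for $i\ne j$.
\end{proof}

\section{Completely positive cones over truncated second-order cones}\label{sec:suff}
Let $\Q$ be as in \eqref{eq:trunc}, and let $J$ be a form with $\{x\mid J(x)\ge0\}=\Q\cup(-\Q)$. The rank-one decomposition of Sturm and Zhang~\cite{SZ} (see also \cite[Lemma~4.1]{NL}) gives
\begin{equation}\label{eq:SZ}
Y\succeq O,\ \langle J,Y\rangle\ge0\quad\Longrightarrow\quad Y\in\CP(\Q\cap\operatorname{range}Y).
\end{equation}
The next description is the one of \cite{SZ,BY}. We give a short proof that covers all the cones in \eqref{eq:trunc} at once.

\begin{proposition}\label{prop:suff}
If $\K$ is a truncated second-order cone as in \eqref{eq:trunc}, then
\begin{equation}\label{eq:formula}
\CP(\K)=\{X\succeq O\mid\langle J,X\rangle\ge0,\ Xa_i\in\K\ (i=1,\dots,k)\}.
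\end{equation}
In particular, $\CP(\K)$ is spectrahedral.
\end{proposition}
\begin{proof}
The right-hand side is a closed pointed convex cone containing $\CP(\K)$. It is spectrahedral because $\K$ is. Let $X$ generate one of its extreme rays. We show that $X\in\CP(\K)$. By \eqref{eq:trunc} and \eqref{eq:SZ},
\begin{equation}\label{eq:cut}
Y\succeq O,\ \langle J,Y\rangle\ge0,\ Ya_i=0\text{ for some }i\quad\Longrightarrow\quad Y\in\CP(\K).
\end{equation}
We may therefore assume that $k\ge1$ and that every $z_i:=Xa_i$ is nonzero. Then $a_i^\top z_i>0$, and $Z_i:=z_i^{\otimes2}/(a_i^\top z_i)$ belongs to $\CP(\K)$.

If $J(z_i)=0$ for some $i$, then \eqref{eq:cut} applies to the Schur complement $X-Z_i$, and we are done. So assume that $\beta_i:=\langle J,Z_i\rangle>0$ for all $i$.

Suppose that $a_j^\top z_i=0$ for some $i\ne j$. The Schur complement $Y:=X-Z_i-Z_j$ is positive semidefinite and annihilates $a_i$ and $a_j$. Let $\theta:=\beta_i/(\beta_i+\beta_j)$. The matrix $Z_i+\theta Y$ annihilates $a_j$, and its inner product with $J$ is $\theta\langle J,X\rangle\ge0$. Hence it lies in $\CP(\K)$. The same holds for $Z_j+(1-\theta)Y$, and so for their sum $X$.

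In the remaining case, $z_i\in\setint\K$ for all $i$. Then the right-hand side of \eqref{eq:formula} agrees with $\CP(\Q)$ near $X$. Thus $X$ generates an extreme ray of $\CP(\Q)$, has rank one, and equals $Z_1$.
\end{proof}

\section{Obstructions to hyperbolicity}\label{sec:obs}
\subsection{Non-exposed faces in low dimensions}
We begin with two cones that describe how curved parts of a boundary can meet.

\begin{lemma}\label{lem:junction}
The following cones are not admissible, where $0<b<a$:
\begin{align*}
\mathbb D&:=\{(y,t,x_1,x_2)\mid y,x_1,x_2\ge0,\ yx_1\ge t^2,\ yx_2\ge t^2\},\\
\mathbb E&:=\{(y,t,w)\mid y,w\ge0,\ yw\ge at^2\text{ if }t\ge0,\ yw\ge bt^2\text{ if }t\le0\}.
\end{align*}
\end{lemma}
\begin{proof}
The section $x_1=y-v$, $x_2=y+v$ of $\mathbb D$ is the cone over the lens $\{(t,v)\mid t^2\le1-|v|\}$. On the lens, $1-t^2-v^2$ is nonnegative and vanishes exactly at $(0,\pm1)$ and $(\pm1,0)$. It therefore exposes a simplicial face with four generators. A quadratic polynomial that is nonnegative on the lens and vanishes at $(0,\pm1)$ has zero $t$-derivative at these points. Hence it equals $\alpha(1-v^2)+\beta t^2$. If it vanishes at $(1,0)$, it also vanishes at $(-1,0)$. Thus the face generated by $(0,\pm1)$ and $(1,0)$ is not exposed.

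The form $yw-bt^2$ is copositive over $\mathbb E$. Its zeros are the multiples of $(1,t,bt^2)$ with $t\le0$, and of $(0,0,1)$. On this set, the form $-t(w+2bt+by)$ is nonnegative and vanishes only at the multiples of
\[
(1,0,0),\qquad(0,0,1),\qquad(1,-1,b).
\]
These three points therefore generate a face of $\CP(\mathbb E)$. Since $\mathbb E$ contains $(1,t,at^2)$ and $(at^2,t,1)$ for all $t$, a copositive form vanishing at the first two points equals $\alpha yw+\beta t^2$. If it also vanishes at the third, it is a multiple of $yw-bt^2$. Thus this face is not exposed.
\end{proof}

The next statement is also a consequence of \cite[Theorem~5.4]{N2}.

\begin{lemma}\label{lem:wedge}
The cone $\bbL^3\times\R^2_+$ is not admissible.
\end{lemma}
\begin{proof}
Put $t:=x_1+x_2$ and $J:=yw-t^2$, and consider the section $\{(y,w,x_1,x_2)\in\R^4_+\mid J\ge0\}$. Let
\[
G:=w(x_1+4x_2)+y(4x_1+x_2)-4t^2-4x_1x_2 .
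\]
For $t=1$ and $\rho:=x_1x_2\in[0,\frac14]$, we have $G\ge2\sqrt{4+9\rho}-4-4\rho\ge0$. The last inequality is an equality only for $\rho\in\{0,\frac14\}$. Hence $G+J$ is copositive, and its zeros are the multiples of
\[
p_1=(\tfrac12,2,1,0),\quad p_2=(2,\tfrac12,0,1),\quad p_3=(1,1,\tfrac12,\tfrac12),\quad e_1,\quad e_2,
\]
where $e_1,\dots,e_4$ is the standard basis. These points generate a simplicial face.

Let a copositive form $A$ vanish at $p_1,p_2,p_3$. For some $\lambda$, the form $B:=A-\lambda J$ satisfies
\[
Bp_3=0,\qquad Bp_1=\alpha_1Jp_1+\mu_1e_4,\qquad Bp_2=\alpha_2Jp_2+\mu_2e_3 .
\]
We have $p_1^\top Jp_3=p_2^\top Jp_3=\frac14$ and $p_1^\top Jp_2=\frac98$. The symmetry of $B$ gives first $\mu_i=-\alpha_i/2$ and then $\alpha_1=\alpha_2$. Since $e_1+e_2=2(p_1+p_2-2p_3)$, it follows that $(e_1-e_2)^\top B(e_1+e_2)=0$. This means that $A(e_1)=A(e_2)$. Thus the face generated by $p_1,p_2,p_3,e_1$ is not exposed.
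\end{proof}

\begin{lemma}\label{lem:bigface}
Let $\F$ be a proper cone of dimension at least three, and let $\ell\in\F^*\setminus\{0\}$. Neither $\R^2_+\times\F$ nor $\{(y,t,w)\mid y\in\F,\ w\ge0,\ w\ell(y)\ge t^2\}$ is admissible.
\end{lemma}
\begin{proof}
Suppose that one of them is admissible. By Lemma~\ref{lem:adm}, $\F$ is semialgebraic, and we may assume that $\dim\F=3$. Choose coordinates $(y_0,y_1,y_2)$ such that $\F\cap\{y_0=1\}$ is compact.

If this set is a polygon, place at $(1,0,0)$ a vertex at which $\ell>0$. Rescaling $(y_1,y_2)$ by $1/\eps$ makes $\F$ degenerate to $\R^3_+$, in suitable coordinates, while $\ell$ tends to a positive multiple of $y_0$. The two cones then degenerate to copies of $\R^5_+$ and $\bbL^3\times\R^2_+$.

Otherwise, place at $(1,0,0)$ a smooth boundary point of positive curvature at which $\ell>0$, with tangent line $y_2=0$. Rescaling to $(y_1/\eps,y_2/\eps^2)$ makes the two cones degenerate to copies of $\R^2_+\times\bbL^3$ and
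\[
\{y_0,y_2,w\ge0,\ y_0y_2\ge y_1^2,\ y_0w\ge t^2\}.
\]
The section $y_1=t$ of the last cone is $\mathbb D$.

The cone $\CP(\R^5_+)$ has a non-exposed face~\cite{Zhang}. Together with Lemmas~\ref{lem:junction} and~\ref{lem:wedge}, this gives a contradiction in every case.
\end{proof}

The last example of this subsection also uses a face of a face. A zero set made of two curves appears in Nishijima's treatment of $\CP(\bbS^3_+)$ as well~\cite[Section~4.1]{N2}.

\begin{lemma}\label{lem:V}
For every proper cone $\F\subseteq\R^2_+$, the cone
\[
\mathbb V:=\left\{(y_1,y_2,v_1,v_2,w)\ \middle|\ y\in\F,\ 
\begin{pmatrix}w&v_1&v_2\\v_1&y_1&0\\v_2&0&y_2\end{pmatrix}\succeq O\right\}
\]
is not admissible.
\end{lemma}
\begin{proof}
After a diagonal scaling, the extreme rays of $\F$ are generated by $(1,1-a^2)$ and $(1-b^2,1)$ with $0<a,b\le1$. On $\mathbb V$ we have $\|v\|^2\le w\max\{y_1,y_2\}$. Hence
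\[
A_0:=w^2+2w(y_1+y_2)+(y_1-y_2)^2-4\|v\|^2\ge(w-|y_1-y_2|)^2 .
\]
The zeros of $A_0$ in $\mathbb V$ are the multiples of
\[
\gamma_1(s)=(1,1-s^2,s,0,s^2)\ \ (|s|\le a),\qquad
\gamma_2(t)=(1-t^2,1,0,t,t^2)\ \ (|t|\le b).
\]
The spans of these arcs are three-dimensional and meet only in the line through $\gamma_1(0)=\gamma_2(0)$. Consequently, any two polynomials in $s$ and in $t$ of degree at most four with the same value at $0$ are the restrictions of a single quadratic form. Fix $0<s_0<a$ and $0<t_0<b$. Using $(a^2-s^2)(s-s_0)^2$ and a positive multiple of $(t^2-t_0^2)^2$, we see that
\[
p_1=\gamma_1(s_0),\quad p_2=\gamma_2(t_0),\quad p_3=\gamma_2(-t_0),\quad p_4=\gamma_1(a),\quad p_5=\gamma_1(-a)
\]
generate a proper subface of the face exposed by $A_0$. These five vectors form a basis of $\R^5$.

Let $A\in\COP(\mathbb V)$ vanish at them. The points $p_1,p_2,p_3$ are smooth boundary points at which $A_0$ has nonzero gradient. Hence $Ap_i=\lambda_iA_0p_i$ for $i\le3$. The supporting functional at $p_1$ is $N_{s_0}$, where $N_s:=w-2sv_1+s^2y_1$, and it is positive at $p_2$ and $p_3$. By symmetry, the $\lambda_i$ have a common value $\lambda$. Thus $B:=A-\lambda A_0$ annihilates $p_1,p_2,p_3$.

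The curve $(1,1-a^2,s,0,s^2)$, $s\in\R$, lies in $\mathbb V$ and passes through $p_4$ with tangent $d=(0,0,1,0,2a)$. Therefore $Bp_4$ is orthogonal to $p_1,p_2,p_3,p_4,d$. We check that these vectors are independent. The vector $p_2-p_3$ spans the $v_2$-axis. The functionals $N_a$ and $y_2-(1-a^2)y_1$ vanish on this axis and on $p_4$ and $d$. They take equal positive values at $p_2$, but they take the different values $(a-s_0)^2$ and $a^2-s_0^2$ at $p_1$. This proves independence, so $Bp_4=0$.

Now $B(p_5)=0$ gives $B=O$. Hence $A$ is a multiple of $A_0$, and the subface is not exposed.
\end{proof}

\subsection{Cones associated with a cubic form}\label{sub:cubic}
We call a cubic form $C$ on $\R^d$ \emph{trivial} if it is divisible by $\|z\|^2$. For $d=3$, let $\mathcal M_C\subseteq\bbS^4\times\R$ be the cone generated by
\[
(O,1)\qquad\text{and}\qquad\big((1,z)^{\otimes2},C(z)\big)\quad(\|z\|=1).
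\]
Its linear functionals are identified with the functions $\tau C+q$ on the sphere, where $\deg q\le2$ and $\tau$ is the value at $(O,1)$. Up to linear isomorphism, $\mathcal M_C$ is unchanged if we add a trivial form to $C$ or apply an orthogonal change of variables. It is also unchanged if we multiply $C$ by a nonzero scalar, because $z\mapsto-z$ changes the sign of $C$.

\begin{lemma}\label{lem:normal}
By these operations, every nontrivial cubic form on $\R^3$ can be reduced to $-z_3^3$ or to
\begin{equation}\label{eq:normal}
-z_3\big[(a_1z_1-b_1z_3)^2+(a_2z_2-b_2z_3)^2\big],
\end{equation}
where $a_1>a_2\ge0$, and $b_2>0$ if $a_2=0$.
\end{lemma}
\begin{proof}
The forms $C$ and $z^\top z$ have a common nonzero complex zero. Its real and imaginary parts span a plane on which $C$ is divisible by $\|z\|^2$. Taking this plane as $z_3=0$, we may assume that $C=z_3q(z)$, where the quadratic form $q$ is not a multiple of $\|z\|^2$.

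Suppose that $q(z_1,z_2,0)$ is not a multiple of $z_1^2+z_2^2$. The largest or the smallest eigenvalue of $q$ is simple. Replacing $q$ by $\pm q+\lambda\|z\|^2$, we can make it positive semidefinite of rank two. Diagonalizing $q(z_1,z_2,0)$ and completing squares gives \eqref{eq:normal}.

Otherwise, we may assume that $C=z_3^2\ell(z)$ for a nonzero linear form $\ell$. If $\ell$ is not a multiple of $z_3$, then $z_3^2$ has rank one on the plane $\ell=0$. The first case then applies with $\ell$ in place of $z_3$.
\end{proof}

\begin{lemma}\label{lem:five}
If $C$ is given by \eqref{eq:normal}, then $\mathcal M_C$ has a non-exposed face.
\end{lemma}
\begin{proof}
Parametrize the sphere without $(0,0,1)$ by $v\in\R^2$, setting
\[
t:=1+\|v\|^2,\qquad(z_1,z_2)=2v/t,\qquad1-z_3=2/t .
\]
The functions $1/t$, $v_i/t$ and $\|v\|^2/t$ are affine in $z$. So is
\[
L_i:=(a_iv_i+b_i)/t=\tfrac12\big(a_iz_i+b_i(1-z_3)\big).
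\]
For $\eps>0$ and $k_1,k_2\in\R$, define
\[
g:=\frac1t\sum_{i=1}^2(L_i+k_i-\eps v_i)^2 .
\]
Expanding the squares shows that $g=\frac18C+q$ on the sphere, with $\deg q\le2$. Its value at $(0,0,1)$ is $\eps^2$. Its zeros are the solutions of $(\eps t-a_i)v_i=b_i+k_it$ for $i=1,2$.

Suppose that $b_i+k_ia_i/\eps\ne0$ whenever $a_i>0$. Then these zeros correspond bijectively to the roots $t>0$ of
\[
S(t):=\sum_{i=1}^2\Big(\frac{b_i+k_it}{\eps t-a_i}\Big)^2+1-t .
\]
The function $S$ has at most five roots, and $S(\frac12)>0$. We now choose $k_1,k_2$ so that, for small $\eps$, the supposition holds and there are exactly five roots.

If $a_2>0$, take $k_1=k_2=\eps^2$. For each fixed $c>0$ other than $a_1$ and $a_2$, we have $S(c/\eps)<0$ when $\eps$ is small. Moreover, $S$ tends to $+\infty$ at its two poles. This gives one root between $\frac12$ and $a_2/(2\eps)$, and one further root on each side of each pole.

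If $a_2=0$, take $k_1=\eps^2$ and $k_2=-\frac12\sqrt{a_1\eps}$. Put $t_0:=-b_2/k_2$, which has order $\eps^{-1/2}$. At the points $t_0$, $2t_0$, $a_1/(2\eps)$ and $2a_1/\eps$, the first square in $S$ stays bounded. The second square equals $0$ at $t_0$ and $a_1/(16\eps)$ at $2t_0$. At the other two points it is asymptotic to $a_1/(4\eps)$. Hence the signs of $S$ at
\[
\tfrac12,\quad t_0,\quad2t_0,\quad a_1/(2\eps),\quad a_1/\eps,\quad2a_1/\eps
\]
are $+,-,+,-,+,-$, the fifth point being a pole. Again there are five roots.

Thus $g$ has exactly five zeros. On a circle in the sphere, $g$ is a nonzero nonnegative trigonometric polynomial of degree at most three, so it has at most three zeros there. Any four of the five zeros are therefore affinely independent, and $g$ exposes a simplicial face with five generators.

Let $g'=\tau C+q'$ be nonnegative on the sphere and vanish at four of these points. Then $g'-8\tau g$ is quadratic and has critical zeros at those four points. By Lemma~\ref{lem:crit}, it vanishes on the whole sphere. So $g'$ vanishes at the fifth point, and the face generated by the other four is not exposed.
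\end{proof}

For the remaining normal form we use the reality of roots instead of exposedness.

\begin{lemma}\label{lem:zonal}
For $C=-z_3^3$, the cone $\mathcal M_C$ is not hyperbolic.
\end{lemma}
\begin{proof}
Suppose that it is. Put $s:=z_3$ and $y:=(s,z_1)$, and change the sign of the last coordinate of $\mathcal M_C$. Intersect the cone with the subspace on which the entries corresponding to the monomials $z_1,z_2,z_3,z_1z_2,z_2z_3$ vanish. The result is the cone $\mathcal M'$ of triples $(\mu,Y,m)\in\R\times\bbS^2\times\R$ for which some finitely supported nonnegative measure on the disk $\|y\|\le1$ has
\[
\textstyle\int1=\mu,\qquad\int y=0,\qquad\int y^{\otimes2}=Y,\qquad\int s^3\ge m .
\]
Indeed, such a measure lifts to the sphere symmetrically in $z_2$.

Let $\mathcal N$ be the cone generated by $(O,-1)$ and by the points $(y^{\otimes2},|s|^3)$ with $\|y\|=1$. We have $\mathcal M'\subseteq\R_+\times\mathcal N$. Under $\mu\mapsto\eps\mu$, the cone $\mathcal M'$ converges to $\R_+\times\mathcal N$. To see this, use the point mass $\delta_0$ and the measures $\delta_y+N\delta_{-y/N}$, where $\|y\|=1$, $s\ge0$, $N\to\infty$ and $\eps N\to0$. By Lemmas~\ref{lem:hyp} and~\ref{lem:limit}, $\mathcal N$ is the hyperbolicity cone of a polynomial $P$.

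On $\tr Y=1$, use the coordinates $\xi=Y_{11}-Y_{22}$, $\eta=2Y_{12}$ and $m$. There $\mathcal N$ consists of the points on or below the convex hull of the curve
\[
(\cos2\theta,\sin2\theta,\cos^3\theta),\qquad|\theta|\le\pi/2 .
\]
Above each point of the open disk $\xi^2+\eta^2<1$ there is a boundary point. It has a supporting plane $m=\langle A,Y\rangle$, where $y^\top Ay\ge|s|^3$ on the unit circle. This plane touches the curve at finitely many points, and their convex hull contains the boundary point. Finitely many inscribed polygons cannot cover the open disk. Hence there are infinitely many pairs of distinct points of the curve that lie on a common such plane. The polynomial $P$ vanishes on the line through each pair.

Let such a pair be given by $y_i=(\cos\theta_i,\sin\theta_i)$, and put $s_i:=\cos\theta_i$. If $s_2=0$, then $y^\top Ay$ is a multiple of $s^2$, which forces $s_1=1$. We discard this one pair. If $s_1=s_2$, then $A$ is diagonal. An affine function of $s^2$ would then majorize $(s^2)^{3/2}$ on $[0,1]$ and touch it at an interior point, which is impossible. So $s_1$ and $s_2$ are positive and distinct.

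The function $y^\top Ay-s^3/\|y\|$ has a local minimum at $y_i$. Hence $2Ay_i=3s_i^2e_1-s_i^3y_i$. With $u:=\cos(\theta_1-\theta_2)$, the symmetry of $A$ gives
\begin{equation}\label{eq:bitangent}
u(s_1^2+s_1s_2+s_2^2)=3s_1s_2 .
\end{equation}
Put $\kappa:=\cos(\theta_1+\theta_2)$, $\sigma:=\sin(\theta_1+\theta_2)$, $h:=s_1+s_2$ and $p:=s_1s_2$. Then $p=(\kappa+u)/2$ and $h^2=(1+\kappa)(1+u)$. After cancelling $u-1\ne0$, equation \eqref{eq:bitangent} becomes $u(1+2\kappa)=-3\kappa$. It follows that $h^2=\sigma^2/(1+2\kappa)$. With $r:=\sigma/h\ne0$, we obtain
\begin{equation}\label{eq:param}
\kappa=\frac{r^2-1}2,\qquad u=-\frac{3\kappa}{r^2},\qquad p=\frac{\kappa+u}2,\qquad h=\frac\sigma r ,
\end{equation}
and $(r,\sigma)$ lies on the irreducible curve $4\sigma^2=(3-r^2)(1+r^2)$. The line through the pair is
\begin{equation}\label{eq:line}
\sigma\eta=u-\kappa\xi,\qquad hm=(h^2-p)\frac{1+\xi}2-p^2 .
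\end{equation}

Thus $P$ vanishes on the line defined by \eqref{eq:param} and \eqref{eq:line} for infinitely many points of an irreducible curve. It therefore does so for every complex point of that curve with $r\sigma\ne0$. Take $r=3$ and $\sigma=i\sqrt{15}$, so that $\kappa=4$, $u=-\frac43$, $p=\frac43$ and $h^2=-\frac53$. At $\xi=-\frac13$ we get $\eta=0$ and $hm=-\frac{25}9$. Hence $P$ has a nonreal root on the vertical line over $(-\frac13,0)$. This line meets $\setint\mathcal N$, which contradicts Lemma~\ref{lem:hyp}.
\end{proof}

We now define the cones that will arise from curved boundaries. Let $C$ be a cubic form on $\R^d$ with $d\in\{2,3\}$. Write the points of $\R^5$ as $(y,z,w,x)\in\R\times\R^d\times\R\times\R^{3-d}$. If $d=3$, the variable $x$ is absent and we put $\F=\R_+$. If $d=2$, let $\F=\{(y,x)\mid0\le x\le by\}$ with $0<b\le\infty$, where $b=\infty$ means $\F=\R^2_+$. Put
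\[
\Sigma:=\{(y,z,w,x)\mid yw=\|z\|^2,\ w\ge0,\ (y,x)\in\F\}.
\]
The function $E:=C(z)/y$ extends continuously to $\Sigma$, with value $0$ where $y=0$. Let $\mathcal L_C\subseteq\bbS^5\times\R$ be the cone generated by $(O,1)$ and by the points $(p^{\otimes2},E(p))$ with $p\in\Sigma$.

\begin{proposition}\label{prop:cubic}
If $C$ is nontrivial, then $\mathcal L_C$ is not hyperbolic.
\end{proposition}
\begin{proof}
For $d=3$, the face exposed by $(w-y)^2$ is a copy of $\mathcal M_C$. The claim follows from Lemmas~\ref{lem:normal}--\ref{lem:zonal}.

For $d=2$, regard $z$ as a complex number. After a rotation, $C$ is a negative multiple of $\re z^3$ plus a trivial form. Choose $0<3\delta<b$, and let $\mathcal F$ be the face exposed by $(x-\delta(w-y))^2$. Its generators with $y=1$ are indexed by the points $z$ with $1\le|z|^2\le1+b/\delta$.

On $\Sigma$, the function $g:=2w^2+11|z|^2-4y^2-9\re z^3/y$ is a quadratic form plus a positive multiple of $E$. It is positive at the nonzero generators of $\mathcal F$ with $y=0$. For $y=1$ and $\rho:=|z|\ge1$, we have
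\[
g\ge2\rho^4-9\rho^3+11\rho^2-4=(\rho-2)^2(\rho-1)(2\rho+1)\ge0 .
\]
So $g$ exposes the face of $\mathcal F$ generated by the six points $p_i$ with $z^3=1$ or $z^3=8$. The matrices $p_i^{\otimes2}$ are independent. Indeed, applying a relation $\sum c_ip_i^{\otimes2}=O$ to the functional $w-y$ eliminates the first three points, and each of the two triples is linearly independent.

Let a functional $g'$ be nonnegative on $\mathcal F$ and vanish at $z=1$ and at the three points with $z^3=8$. For some $\lambda$, the restriction of $g'-\lambda g$ to $\mathcal F$ is a quadratic form in $(y,z,w)$. It has critical zeros at the latter three points. By Lemma~\ref{lem:crit}, it equals $c(w-4y)^2$ on $\{yw=|z|^2\}$, and the zero at $z=1$ gives $c=0$. Hence $g'$ vanishes at all six points, and $\mathcal F$ has a non-exposed face.
\end{proof}

\section{Boundary structure of admissible cones}\label{sec:bdry}
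Let $\K\subseteq\R^n$ be admissible, and let $B$ be the boundary of a compact base of $\K$. Then $B$ is a semialgebraic sphere of dimension $n-2$. Outside a closed semialgebraic set of smaller dimension, it is a finite union of connected analytic semialgebraic hypersurfaces. We may arrange that the second fundamental form has constant rank on each of them. We call these hypersurfaces, and also the cones over them, \emph{patches}, and we call that constant the \emph{rank} of the patch. Each patch lies on a unique irreducible algebraic hypersurface. A patch of rank zero lies in a facet. The other patches are called \emph{curved}.

We use the following form of the theorem of Maschke, Pick and Berwald~\cite[Chapter~II, Theorem~4.5]{NS}. Near each point, a positively curved analytic hypersurface in $\R^{d+1}$ can be written in affine coordinates as a graph
\begin{equation}\label{eq:graph}
w=\varphi(z)=\|z\|^2+C(z)+O(\|z\|^4).
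\end{equation}
The harmonic part of $C$ is the Fubini--Pick form, up to a nonzero factor. If $d\ge2$, the hypersurface is connected, and $C$ is trivial at every point, then the hypersurface lies on a quadric.

\subsection{Curved patches}
The first lemma produces the cones $\mathcal L_C$ as limits. We keep the notation of Section~\ref{sub:cubic}.

\begin{lemma}\label{lem:jet}
Let $\K\subseteq\K_0\times\R^{3-d}$ be an admissible cone in $\R^5$, where $d\in\{2,3\}$ and $\K_0\subseteq\R^{d+2}$ is proper. Assume the following.
\begin{enumerate}[(i)]
\item We have $y>0$ on $\K_0\setminus\{0\}$. Near $(z,w)=0$, the base $\K_0\cap\{y=1\}$ is the epigraph of a function $\varphi$ as in \eqref{eq:graph}.
\item We have $\{(y,x)\mid(y,0,0,x)\in\K\}=\F$.
\item For each $(1,x)\in\F$ and all small $z$, there are points $(1,z,\varphi(z),x(z))\in\K$ with $x(z)\to x$ as $z\to0$.
\end{enumerate}
Then $C$ is trivial.
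\end{lemma}
\begin{proof}
On the base of $\K_0$, there is a constant $c$ with $\|z\|^2\le cw$ and $w-\|z\|^2\ge C(z)-cw^2$. Near the origin, this follows from \eqref{eq:graph}. Away from the origin, $w$ is bounded below by a positive constant.

Put $J:=yw-\|z\|^2$ and $\K_\eps:=\{(y,z,w,x)\mid(y,\eps z,\eps^2w,x)\in\K\}$. On $\K_\eps$ we obtain
\begin{equation}\label{eq:bounds}
\frac J\eps\ge\frac{C(z)}y-c\eps w^2,\qquad\frac{|C(z)|}y\le c'y^{1/2}w^{3/2},
\end{equation}
with $c'$ independent of $\eps$. Where $y=0$, we have $z=0$ and $w=0$, and the quotients by $y$ are read as $0$.

Let $\pi$ be the orthogonal projection of $\bbS^5$ onto $\{J\}^\perp$. Let $\mathcal L^\eps$ be the image of $\CP(\K_\eps)$ under the isomorphism $X\mapsto(\pi X,\langle J,X\rangle/\eps)$. It is generated by the points $(\pi(p^{\otimes2}),J(p)/\eps)$ with $p\in\K_\eps$ and $\|p\|=1$. We determine the limit directions of these generators as $\eps\downarrow0$.

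By \eqref{eq:bounds}, the last coordinate is bounded below. If it tends to infinity, the limit direction is $(O,1)$. If it stays bounded, then the limit is $(p^{\otimes2},m)$ with $p\in\Sigma$ and $m\ge E(p)$, by (ii) and \eqref{eq:bounds}. So every limit direction lies in $\mathcal L_C$.

Conversely, by (iii), the points $(1,z,\varphi(\eps z)/\eps^2,x(\eps z))\in\K_\eps$ yield every generator $(p^{\otimes2},E(p))$ with $y=1$. Those with $y=0$ follow by closure. The sum of two such points with different $z$ has $J$ bounded below by a positive constant, and so yields $(O,1)$.

For small $\delta>0$, the functional $\tr X+\delta m$ is positive on $\mathcal L_C\setminus\{0\}$. Along a sequence for which the sets of unit generators converge, we therefore have $\mathcal L^\eps\to\mathcal L_C$. The only quadratic forms vanishing on $\Sigma$ are the multiples of $J$, so $\mathcal L_C$ has nonempty interior in $\{J\}^\perp\times\R$. By Lemma~\ref{lem:limit}, it is hyperbolic. Proposition~\ref{prop:cubic} completes the proof.
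\end{proof}

\begin{corollary}\label{cor:rank3}
A patch of rank at least three of an admissible cone lies on a quadric.
\end{corollary}
\begin{proof}
If $n=5$, apply Lemma~\ref{lem:jet} with $d=3$ and $\K_0=\K$ at every point of the patch. The Maschke--Pick--Berwald theorem gives the claim.

Let $n>5$. The five-dimensional subspaces that cut the patch transversally in a piece of rank three contain a nonempty open subset of the real Grassmannian. By Lemma~\ref{lem:adm} and the case $n=5$, each such piece lies on a quadric. By Bertini's theorem, a generic subspace of this dimension cuts the irreducible hypersurface containing the patch in an irreducible hypersurface of the same degree. This degree is therefore two.
\end{proof}

Next we rescale $\K$ around a whole face. Consider a curved patch of rank $r$, and put $f:=n-1-r$. By the constant rank theorem, the inward normal rays of a small open part $\Omega$ of the patch form an $r$-dimensional analytic manifold $M$. The map $\nu\mapsto\K\cap\{\nu\}^\perp$ on $M$ has closed graph. Hence it is continuous on a dense subset of $M$~\cite[Theorem~5.55]{RW}. We call its points of continuity \emph{regular}.

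Given a regular point $\nu$, choose linear coordinates $(w,v,y)\in\R\times\R^r\times\R^f$ in which the normals near $\nu=\nu_0$ are
\begin{equation}\label{eq:normals}
\nu_u=w+2u^\top v+y^\top\gamma(u),\qquad y^\top\gamma(u)=u^\top A(y)u+O(\|y\|\|u\|^3).
\end{equation}
Here $u$ ranges over a neighborhood of $0$ in $\R^r$, the map $\gamma$ is analytic, and $A\colon\R^f\to\bbS^r$ is linear.

\begin{lemma}\label{lem:ruling}
The face $\K\cap\{\nu_0\}^\perp$ equals $\{(0,0)\}\times\F$ for a proper cone $\F\subseteq\R^f$, and $A$ is positive definite on $\setint\F$. Moreover, $\K$ degenerates to
\begin{equation}\label{eq:ruling}
\left\{(w,v,y)\ \middle|\ y\in\F,\ \begin{pmatrix}w&v^\top\\v&A(y)\end{pmatrix}\succeq O\right\}.
\end{equation}
\end{lemma}
\begin{proof}
At a point of $\K\cap\{\nu_u\}^\perp$, the function $u'\mapsto\nu_{u'}(w,v,y)$ attains its minimum value $0$ at $u$. Hence
\begin{equation}\label{eq:envelope}
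v=-\tfrac12\nabla(y^\top\gamma)(u),\qquad w=-2u^\top v-y^\top\gamma(u).
\end{equation}
For $u=0$, this gives the stated form of the face, and minimality gives $A(y)\succeq O$ on $\F$.

Formula \eqref{eq:envelope} recovers a point of $\Omega$ from its normal parameter $u$ and its coordinate $y$. Since $\dim\Omega=r+f$, the pair $(u,y)$ is a local coordinate system on $\Omega$. Thus $\F$ has nonempty interior. At $u=0$, the differential of this parametrization is $(du,dy)\mapsto(0,-A(y)du,dy)$. So $A(y)$ is nonsingular at some point of $\F$. By linearity, it is positive definite on $\setint\F$.

Let $\K_\eps:=\{(w,v,y)\mid(\eps^2w,\eps v,y)\in\K\}$. A limit of points of $\K_\eps$ has $y\in\F$. Using $\nu_{\eps u}$, we see that it also satisfies $w+2u^\top v+u^\top A(y)u\ge0$ for every $u\in\R^r$. Hence it belongs to \eqref{eq:ruling}.

Conversely, regularity and \eqref{eq:envelope} show that, for $y\in\F$ and $u\in\R^r$, the point $(u^\top A(y)u,-A(y)u,y)$ is a limit of points of $\K_\eps$. The closed convex hull of these points is \eqref{eq:ruling}.
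\end{proof}

\begin{proposition}\label{prop:patch}
Let $\K\subseteq\R^n$ be admissible with $n\ge5$. Every curved patch of $\K$ lies on a quadric $\{J=0\}$, where $J$ has rank at least $n-1$ and exactly one positive eigenvalue.
\end{proposition}
\begin{proof}
We first show that the linear map $A$ in \eqref{eq:normals} has rank one at every regular point. This is clear if $r=1$.

If $r\ge3$, the patch lies on a quadric by Corollary~\ref{cor:rank3}, and this quadric has rank $r+2$. Its normals span a space of dimension $r+2$. Hence $\gamma$ takes values in a line, and $A$ has rank one.

Suppose that $r=2$ and that $A$ has rank at least two. Choose a plane in $\R^f$ that meets $\setint\F$ and on which $A$ is injective. Its image is a pencil containing a positive definite matrix, so it can be diagonalized by congruence. The corresponding section of \eqref{eq:ruling} is a cone $\mathbb V$, contrary to Lemma~\ref{lem:V}.

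Thus $A(y)=\ell(y)A_0$ with $A_0\succ O$ and $\ell\in\F^*\setminus\{0\}$. Restricting $v$ to a line in \eqref{eq:ruling} and applying Lemma~\ref{lem:bigface}, we get $f\le2$. This means that $r\ge n-3$.

The only case not covered by Corollary~\ref{cor:rank3} is therefore $n=5$, $r=f=2$. Since regular points are dense, the Hessians of the two components of $\gamma$ are linearly dependent for all $u$. We may assume that $\nabla^2\gamma_1\succ O$ and write $\nabla^2\gamma_2=c(u)\nabla^2\gamma_1$. The symmetry of third derivatives gives
\[
(\partial_1c)\,\nabla\partial_2\gamma_1=(\partial_2c)\,\nabla\partial_1\gamma_1 .
\]
The two gradients are independent, so $c$ is constant and $\gamma_2=c\gamma_1$. After a change of the coordinates $y$, we have $\gamma_2=0$.

Let $\K_0\subseteq\R^4$ be the closure of the projection of $\K$ along the $y_2$-axis. The functionals $\nu_u$ are nonnegative on $\K_0$ and span the dual space, so $\K_0$ is proper. By \eqref{eq:envelope}, $\Omega$ projects locally onto a positively curved analytic piece of $\partial\K_0$.

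At any regular normal, choose coordinates $(y,z,w)$ on $\R^4$ as in Lemma~\ref{lem:jet}(i), and a coordinate $x$ along the direction of projection. The corresponding face of $\K$ is a pointed two-dimensional cone in the half-plane $\{z=0,\ w=0,\ y\ge0\}$. Replacing $x$ by $\pm x+\lambda y$, we obtain (ii). Regularity gives (iii). Hence the Fubini--Pick form of the piece of $\partial\K_0$ vanishes on a dense set, and so everywhere. The piece lies on a quadric, and by analyticity so does the patch.

In all cases, the quadric has a semidefinite second fundamental form of rank $r\ge n-3$. Up to sign, its equation therefore has one positive and $r+1$ negative eigenvalues.
\end{proof}

\subsection{Junctions and facets}
Let $B^\circ$ be the set of points of $B$ that lie in no facet of $\K$.

\begin{lemma}\label{lem:single}
Let $\K\subseteq\R^n$ be admissible with $n\ge5$. If $B^\circ$ is nonempty and connected, then it lies on a single quadric as in Proposition~\ref{prop:patch}.
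\end{lemma}
\begin{proof}
Triangulate $B$ compatibly with the patches and facets. Removing the simplices of codimension at least two does not disconnect the manifold $B^\circ$. If the claim fails, there are therefore two simplices of dimension $n-2$ that lie on different quadrics $\{J_1=0\}$ and $\{J_2=0\}$ and share a face of dimension $n-3$. Let $W$ be a small analytic piece of the interior of this face on which both quadrics are smooth.

At points of $W$, both tangent hyperplanes support the base of $\K$. We choose the signs of the $J_i$ so that their gradients point inward. The second fundamental forms of the two quadrics are positive semidefinite, and their kernels have dimension at most one.

Suppose that the tangent hyperplanes differ at some $p\in W$. Near $p$, the quadrics divide the affine space into four regions, each inside or outside the base. The two supporting hyperplanes exclude three of them. So the base is locally $\{J_1\ge0,\ J_2\ge0\}$. The common tangent space has dimension $n-3\ge2$, so it contains a direction in which both curvatures are positive. Take the affine section through $p$ spanned by this direction and the two normals. In suitable coordinates $(t,x_1,x_2)$, it is locally given by
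\[
x_i\ge t^2+O(|t|\|x\|+\|x\|^2)\qquad(i=1,2).
\]
Rescaling to $(t/\eps,x/\eps^2)$ gives a degeneration to $\mathbb D$, contrary to Lemma~\ref{lem:junction}.

Hence $J_2p=c(p)J_1p$ for all $p\in W$. By symmetry, $(c(p)-c(p'))\,p^\top J_1p'=0$. The points $p'\in W$ with $p^\top J_1p'=0$ lie on a single line through $p$. Since $\dim W\ge2$, the function $c$ is constant. The form $J_1$ vanishes on no subspace of dimension greater than two, so the linear span of $W$ has dimension at least $n-1$. It follows that $J_2-cJ_1=\pm\ell^2$ for a nonzero linear form $\ell$ vanishing on $W$.

Fix $p\in W$. The tangent hyperplane at $p$ meets $W$ in a subset of a line, so it is not $\{\ell=0\}$. Choose a tangent direction $e$ with $\ell(e)\ne0$ in which both curvatures are positive. These curvatures are different, because $J_2(e)-cJ_1(e)\ne0$. Near $p$, the set $B$ is a graph over the common tangent hyperplane, and $e$ is transversal to $W$. The plane section through $p$ spanned by $e$ and the normal is thus bounded near $p$ by two tangent arcs with different positive curvatures. It degenerates to a cone $\mathbb E$, again contrary to Lemma~\ref{lem:junction}.
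\end{proof}

\begin{lemma}\label{lem:lorentzfacet}
Every facet of an admissible cone in $\R^n$ with $n\ge5$ is linearly isomorphic to $\bbL^{n-1}$.
\end{lemma}
\begin{proof}
Let $\F$ be a facet. By Lemma~\ref{lem:facet}, $\R_+\times\F$ is admissible. If $\F$ had a facet $\mathbb G$, then $\R^2_+\times\mathbb G$ would be admissible, contrary to Lemma~\ref{lem:bigface}. So the only facet of $\R_+\times\F$ is $\{0\}\times\F$.

The rest of the boundary is $(0,\infty)\times\partial\F$, which is connected. By Lemma~\ref{lem:single}, it lies on a quadric $\{J=0\}$ as in Proposition~\ref{prop:patch}. Since $\partial\F$ spans $\R^{n-1}$, the form $J$ does not involve the first coordinate. Hence it is nonsingular on $\R^{n-1}$, with one positive eigenvalue. The connected set $\partial\F\setminus\{0\}$ therefore lies in the boundary of a single cone $\bbL$ isomorphic to $\bbL^{n-1}$. By convexity, $\F\subseteq\bbL$. The set $\setint\F$ is open and closed in $\setint\bbL$, so $\F=\bbL$.
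\end{proof}

\subsection{The classification}
We can now assemble the results of this section.

\begin{theorem}\label{thm:main}
Let $\K\subseteq\R^n$ be a proper cone with $n\ge5$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\CP(\K)$ is spectrahedral.
\item $\CP(\K)$ is a hyperbolicity cone.
\item $\K$ is a truncated second-order cone.
\end{enumerate}
When they hold, $\CP(\K)$ is given by \eqref{eq:formula}.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:suff} shows that (iii) implies (i) and \eqref{eq:formula}. Clearly (i) implies (ii).

Assume (ii). Since $\K$ is semialgebraic, it has finitely many facets $\F_i=\K\cap\{a_i\}^\perp$, where $a_i\in\K^*$ and $i=1,\dots,k$. By Lemma~\ref{lem:lorentzfacet}, two facets have at most a ray in common. Hence $B\setminus B^\circ$ is a finite union of closed balls, any two of which meet in at most one point. It is empty or homotopy equivalent to a graph. The sphere $B$ has dimension at least three, so Alexander duality shows that $B^\circ$ is nonempty and connected.

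By Lemma~\ref{lem:single}, $B^\circ$ lies on one quadric. It remains connected after we remove the singular points of that quadric, of which $B$ contains at most one. Thus $B^\circ\subseteq\partial\Q$ for a cone $\Q$ isomorphic to $\bbL^n$ or $\bbL^{n-1}\times\R$.

The relative boundary of each ball $\F_i\cap B$ lies in the closure of $B^\circ$, and hence in $\partial\Q$. By convexity, $\F_i\subseteq\Q$. The proper faces of $\Q$ have dimension at most two, so $\{a_i\}^\perp$ meets $\setint\Q$. The relative boundary of $\F_i$ is therefore contained in that of $\Q\cap\{a_i\}^\perp$. As in the proof of Lemma~\ref{lem:lorentzfacet}, we conclude that $\F_i=\Q\cap\{a_i\}^\perp$.

Finally, let $\K':=\{x\in\Q\mid a_i^\top x\ge0\ (i=1,\dots,k)\}$. We have shown that $\partial\K\subseteq\partial\K'$. The same argument gives $\K=\K'$, which proves \eqref{eq:trunc}.
\end{proof}

\section{Consequences for general cones and quadratic optimization}\label{sec:cons}
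The list in Theorem~\ref{thm:main} is easy to describe. If $\Q$ is isomorphic to $\bbL^n$, then $\K$ is the cone over a ball from which finitely many non-overlapping caps have been removed. If $\Q=\bbL^{n-1}\times\R$, then each cut bounds the last coordinate from above or below, and non-crossing leaves at most one distinct cut of each kind. So $\K$ is isomorphic to $\bbL^{n-1}\times\R_+$ or to
\[
\{(y,x)\mid y\in\bbL^{n-1},\ 0\le x\le\ell^\top y\}\qquad\text{with }\ell\in\bbL^{n-1}\setminus\{0\}.
\]

In particular, the description of $\CP(\bbL^n)$ on which \cite{NL} is based singles out the second-order cone among the cones without facets.

\begin{corollary}
Let $\K\subseteq\R^n$ be a proper cone with $n\ge5$.
\begin{enumerate}[(i)]
\item If $\K$ has no facet, for instance if it is strictly convex, then $\CP(\K)$ is a hyperbolicity cone if and only if $\K$ is linearly isomorphic to $\bbL^n$.
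\item If $\K$ is polyhedral, then $\CP(\K)$ is not a hyperbolicity cone.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), the proof of Theorem~\ref{thm:main} gives $\K=\Q$, and $\K$ is pointed. Statement (ii) follows from Lemma~\ref{lem:lorentzfacet}.
\end{proof}

For a compact convex set $D\subseteq\R^d$, minimizing a quadratic function over $D$ amounts to minimizing a linear function over
\[
\mathcal H(D):=\operatorname{conv}\{(x,xx^\top)\mid x\in D\}.
\]
A closed convex relaxation in the variables $(x,X)$ has the correct optimal value for every quadratic objective exactly when it equals $\mathcal H(D)$.

\begin{corollary}\label{cor:qp}
Let $D\subseteq\R^d$ be a compact convex set with nonempty interior, where $d\ge4$. Then $\mathcal H(D)$ is the solution set of finitely many linear matrix inequalities in $(x,X)$ if and only if the cone generated by $\{1\}\times D$ is a truncated second-order cone.
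\end{corollary}
\begin{proof}
Let $\K$ be this cone. The set $\mathcal H(D)$ is affinely isomorphic to a compact base of $\CP(\K)$. By homogenization, it is a spectrahedron if and only if $\CP(\K)$ is. Now apply Theorem~\ref{thm:main}.
\end{proof}

We close with two examples that mark the scope of the theorem.

\begin{example}
The cone $\CP(\R^4_+)$ consists of the positive semidefinite matrices with nonnegative entries~\cite{MM}, so it is spectrahedral. Every facet of a four-dimensional truncated second-order cone is isomorphic to $\bbL^3$, so $\R^4_+$ is not such a cone. Hence the assumption $n\ge5$ cannot be weakened. We do not classify the admissible cones of dimensions three and four.
\end{example}

\begin{example}
Let $D\subseteq\R^d$, $d\ge4$, be the intersection of two balls whose boundary spheres cross, and let $\K$ be the cone generated by $\{1\}\times D$. The set $D$ is the union of two spherical caps. By Proposition~\ref{prop:suff}, $\CP(\K)$ is the sum of two spectrahedral cones, and hence a projection of a spectrahedron; see also \cite{KOY}. By Theorem~\ref{thm:main}, it is not a hyperbolicity cone. Auxiliary variables are thus necessary in this case. The class of cones that can be described with their help is strictly larger than the one classified here.
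\end{example}

\end{document}
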